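# Greedy Delaunay insertion without Lipschitz-correction: convergence and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy insertion approximates a function by repeatedly adding a point of largest error to a Delaunay triangulation. Dobrovoczki and Kis proved that it terminates when combined with a Lipschitz-correction step, which they provide only in the plane. We analyze the method with no correction. Started from a box that strictly encloses the domain, it terminates for every continuous function in every dimension $d$. It inserts $O(\varepsilon^{-(d+1)})$ points for Lipschitz functions and $O(\varepsilon^{-(d+1)/2})$ points for functions with bounded second derivatives. Both exponents are sharp, so in the worst case greedy insertion costs exactly one dimension more than a uniform grid. In contrast, for generic smooth bivariate functions, convex or not, it inserts $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ points. Up to the logarithmic factor, no triangulation does better.

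## 1 Introduction

To model a nonlinear function $f\colon\Omega\to\mathbb R$, $\Omega\subset\mathbb R^d$, in a mixed-integer linear program (MILP), one replaces it by a piecewise-linear (PWL) interpolant $\hat f$ with $|f-\hat f|\le\varepsilon$. Each vertex of the triangulation becomes a variable, so the number of vertices should be small.

A classical way to choose the vertices is *greedy insertion*: find a point where $|f-\hat f|$ is largest, add it to the vertex set, and restore the Delaunay property. The method is hard to analyze. Successive triangulations are not nested, the error is not monotone, and thin simplices can make $\hat f$ much steeper than $f$.

Dobrovoczki and Kis (2025, Theorem 3) prove termination by assuming a *Lipschitz-correction*, a step that keeps the Lipschitz constant of $\hat f$ bounded. For $d=2$ they obtain one from Ruppert's algorithm. For $d\ge3$ their theorem is conditional, and they leave further correction algorithms to future research. We determine what the method does without this step.

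Our contributions are as follows.

i) **Convergence in every dimension** (Section 4). If the initial corners are moved away from $\Omega$, the method terminates for every continuous $f$, whichever point of error above $\varepsilon$ is inserted. For functions of smoothness $s\in(0,2]$ it inserts $O(\varepsilon^{-(d+1)/s})$ points. With the corners of $\Omega$ itself it can run forever, even for a polynomial (Section 3).

ii) **The exponent $(d+1)/s$ is sharp** (Section 5 and Appendix A), although a uniform grid needs only $O(\varepsilon^{-d/s})$ points.

iii) **Near-optimality for generic bivariate functions** (Section 6 and Appendix B). For an open dense set of $C^4$ functions on a square, the method inserts $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ points, while every triangulation needs $\Omega(\varepsilon^{-1})$.

We use the following terminology. A *Delaunay triangulation* of a finite set $V$ is a simplicial partition of $\operatorname{conv}V$ with vertex set $V$ in which no circumscribed ball has a point of $V$ in its interior. If there are several, any of them may be used. The *weights* $\lambda_v$ of a point $x$ are its barycentric coordinates in a simplex containing it, so that $\hat f(x)=\sum_v\lambda_vf(v)$. The vertices of positive weight span the *carrier* of $x$.

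We write $X\lesssim Y$ for $X\le CY$. The constant depends only on $d$ and $s$ unless stated otherwise. A *dyadic class* of a positive quantity is a range $[2^j,2^{j+1})$ of its values. Finally, $B=[-2,2]^d$.

## 2 Review of related literature

### 2.1 Greedy refinement

Greedy insertion goes back to terrain modeling (Fowler and Little, 1979), and Garland and Heckbert (1995) studied it experimentally. There the candidate points form a finite set, so termination is automatic. Geißler et al. (2013) insert points of maximal error in mixed-integer nonlinear programming. Burlacu et al. (2020) show that this scheme may fail to terminate, and they use longest-edge bisection instead.

Rates are known for other greedy methods under convexity assumptions. Kamenev (1992) treats polyhedral approximation of convex bodies. Mirebeau and Cohen (2012) prove that a greedy bisection is asymptotically optimal for strictly convex bivariate functions. We know of no earlier complexity bound for uncorrected greedy Delaunay insertion on nonconvex functions over a continuous domain.

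### 2.2 Optimal triangulations

Consider a bivariate $C^2$ function on a square, with Hessian determinant bounded away from zero. The least number of triangles giving interpolation error $\varepsilon$ has order exactly $1/\varepsilon$ (Babenko et al., 2006). For constants in the quadratic case, see Atariah et al. (2018) and Burlacu et al. (2026). For finite data in the plane, Agarwal and Suri (1998) prove NP-hardness and give a logarithmic approximation by dynamic programming.

### 2.3 Delaunay interpolation

The variational property in Proposition 2 is due to Rajan (1994). Its relation to interpolation error appears in Waldron (1998) and Chen and Xu (2004). The proof of Theorem 1 works between a point and its circumcenter, in the spirit of the packing argument of Dudley (1974) for convex bodies. An enclosing box is a standard device in incremental Delaunay algorithms.

## 3 The insertion procedure

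Let $V_0\subset B$ be finite with full-dimensional convex hull, let $\Omega\subseteq\operatorname{conv}V_0$ be compact, and let $f$ be defined on $\Omega\cup V_0$.

> **Algorithm 1** (Delaunay insertion)
>
> 1. Set $V\gets V_0$.
> 2. Let $\hat f$ interpolate $f$ on a Delaunay triangulation of $V$.
> 3. If $|f-\hat f|\le\varepsilon$ on $\Omega$, return $\hat f$.
> 4. Choose $x\in\Omega$ with $|f(x)-\hat f(x)|>\varepsilon$, add it to $V$, and go to step 2.

For $0<\gamma\le1$, a run is *$\gamma$-greedy* if the error at each chosen point is at least $\gamma\max_\Omega|f-\hat f|$.

The usual initial set consists of the corners of $\Omega$. This choice can fail.

**Proposition 1.** *Let $d\ge2$, let $V_0$ be the corners of $\Omega=[-1,1]^d$, and let $f(x)=(2+x_2)(x_1-x_1^3)$. In every 1-greedy run, the maximal error always exceeds $\mu=2/(3\sqrt3)$.*

*Proof.* Let $e$ be the edge $x_2=\dots=x_d=-1$, and suppose that no point of $e$ has been inserted. Then $\hat f=0$ on $e$, and the largest error on $e$ is $\mu$.

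The edge $e$ belongs to a triangle in the face $x_3=\dots=x_d=-1$. On this triangle $\hat f=\beta(x_2+1)$ for some $\beta$. For small $t>0$, the triangle contains the two points with $x_1=\pm1/\sqrt3$ and $x_2=-1+t$, where
$$f-\hat f=\pm\mu(1+t)-\beta t.$$
One of these values exceeds $\mu$ in absolute value. So the next point is not on $e$ either, and the claim follows by induction. ∎

We therefore use the *padded start*: $\Omega=[-1,1]^d$, and $V_0$ consists of the corners of $B$. These corners may be given arbitrary values, so $f$ need not be evaluated outside $\Omega$. In a MILP, the condition $x\in\Omega$ is imposed by variable bounds.

For $0<s\le2$, we write $f\in\mathcal C^s(M)$ if for each $x\in\Omega$ there is an affine function $\ell_x$ with
$$|f(v)-\ell_x(v)|\le M\|v-x\|^s\qquad\text{for all }v\in\Omega\cup V_0 .$$
Under the padded start, an $L$-Lipschitz function belongs to $\mathcal C^1(L)$ if each corner receives the value at the nearest point of $\Omega$. A $C^2$ function belongs to $\mathcal C^2(M)$ for some $M$, whatever the corner values.

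## 4 Convergence in arbitrary dimension

### 4.1 An error bound independent of shape

In place of the Lipschitz constant of $\hat f$, we track the quantity
$$g_V(x)=\sum_v\lambda_v\|v-x\|^2 .$$

**Proposition 2.** *Let $x$ lie in a Delaunay simplex of $V\subset B$ with circumcenter $c$ and circumradius $R$.*

*i) We have $g_V(x)=R^2-\|x-c\|^2$. This is the minimum of $\sum\mu_v\|v-x\|^2$ over all convex combinations $x=\sum_{v\in V}\mu_vv$, and every minimizer is supported on the circumsphere. In particular, $g_V$ does not increase when $V$ grows.*

*ii) If $x$ is at distance at least $\omega$ from the boundary of $\operatorname{conv}V$, then $\|c-x\|\le8d/\omega$.*

*iii) If $f\in\mathcal C^s(M)$, $V\subset\Omega\cup V_0$ and $x\in\Omega$, then $|f(x)-\hat f(x)|\le Mg_V(x)^{s/2}$.*

*Proof.* Part i) follows from $\|v-c\|\ge R$ and the identity
$$\sum\mu_v\|v-x\|^2=\sum\mu_v\|v-c\|^2-\|x-c\|^2 .$$
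The inequality $\|v-c\|\ge R$ can now be written as
$$2\langle c-x,v-x\rangle\le\|v-x\|^2-g_V(x)\qquad(v\in V).\tag{1}$$
The left side is affine in $v$ and at most $16d$ on $V$, hence also on $\operatorname{conv}V$. Evaluating it at distance $\omega$ from $x$ in the direction of $c$ gives ii).

For iii), write $\hat f(x)-f(x)=\sum\lambda_v(f(v)-\ell_x(v))$ and apply Jensen's inequality. ∎

### 4.2 Counting the insertions

A point with large $g_V(x)$ can be much closer than $\sqrt{g_V(x)}$ to an existing vertex. We show that its insertion nevertheless makes progress, in a region that may be far from $x$.

**Theorem 1.** *Let $x_1,x_2,\dots$ be any points of $\operatorname{conv}V_0$, and put $V_t=V_0\cup\{x_1,\dots,x_t\}$. For every $\omega>0$,*
$$\sum_t g_{V_{t-1}}(x_t)^{(d+1)/2}\le C(d,\omega),$$
*where the sum is over those $x_t$ at distance at least $\omega$ from the boundary of $\operatorname{conv}V_0$.*

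*Proof.* Consider the insertion of such a point $x$ into $V$, with $g=g_V(x)>0$. Take $c$ and $R$ as in Proposition 2, and put
$$Y=\{x+\tau(c-x)+z:\ \tfrac14\le\tau\le\tfrac34,\ \|z\|\le\sqrt g/8\}.$$
Let $y\in Y$, $v\in V$ and $u=v-x$. By (1),
$$
\begin{aligned}
\|y-v\|^2-\|y-x\|^2&=\|u\|^2-2\tau\langle c-x,u\rangle-2\langle z,u\rangle\\
&\ge\tfrac14\|u\|^2+\tfrac14g-2\|z\|\|u\|\\
&\ge\tfrac14g-4\|z\|^2\ \ge\ \tfrac3{16}g .
\end{aligned}
$$
Since $R^2=g+\|c-x\|^2$, we obtain for all $y\in Y$
$$\|y-x\|\le R,\qquad\operatorname{dist}(y,V)\ge\|y-x\|+\frac g{16R},\qquad\operatorname{vol}Y\gtrsim g^{(d-1)/2}R.\tag{2}$$

By Proposition 2 ii), all the sets $Y$ lie in a ball $U$ that depends only on $d$ and $\omega$. The potential $\int_U\operatorname{dist}(y,V)\,dy$ is nonnegative, never increases, and is initially bounded in terms of $d$ and $\omega$. By (2), inserting $x$ decreases it by $\gtrsim g^{(d+1)/2}$. ∎

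**Corollary 1.** *From the padded start, every run of Algorithm 1 terminates if $f$ is continuous. If $f\in\mathcal C^s(M)$, it inserts at most $C_d(M/\varepsilon)^{(d+1)/s}$ points.*

*Proof.* For continuous $f$, choose $\delta$ such that $|f(v)-f(x)|\le\varepsilon/2$ whenever $\|v-x\|<\delta$. Then
$$|f(x)-\hat f(x)|\le\varepsilon/2+2\max|f|\cdot g_V(x)/\delta^2 .$$
Hence $g_V(x)$ is bounded away from zero at inserted points. For $f\in\mathcal C^s(M)$, Proposition 2 iii) gives $g_V(x)>(\varepsilon/M)^{2/s}$ at these points. In both cases apply Theorem 1 with $\omega=1$. ∎

### 4.3 Consequences for fitting and optimization

The sampling rule of Dobrovoczki and Kis estimates the maximal error to within $\varepsilon/2$, and inserts the best sample point if its error exceeds $\varepsilon/2$. These insertions form an initial part of a $\frac12$-greedy run with tolerance $\varepsilon/2$. So, with the padded start and sampling restricted to $\Omega$, their algorithm needs no Lipschitz-correction in any dimension. It returns an $\varepsilon$-approximation after $O((L/\varepsilon)^{d+1})$ insertions.

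Theorem 1 does not require the inserted points to maximize anything, so it also covers refinement at the solutions of relaxations. Consider a bounded MILP with the additional constraint $y=f(x)$, $x\in\Omega$, where $f\in\mathcal C^1(L)$. Use the padded start, and let $\lambda$ be a vector of convex weights supported on one Delaunay simplex. Replace $y=f(x)$ by the convex constraints
$$x=\sum\lambda_vv,\qquad\Big(y-\sum\lambda_vf(v)\Big)^2+L^2\|x\|^2\le L^2\sum\lambda_v\|v\|^2 .$$
By Proposition 2 this is a relaxation, and its solutions satisfy $|y-f(x)|\le2L\sqrt{g_V(x)}$. Theorem 1 gives the following.

**Corollary 2.** *Solve this relaxation repeatedly, inserting the optimal $x$ whenever $|y-f(x)|>\varepsilon$. After $O((L/\varepsilon)^{d+1})$ insertions, the process either proves infeasibility or returns an $\varepsilon$-feasible solution whose value is at least as good as the true optimum.*

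## 5 Worst-case lower bounds

A uniform grid approximates every $f\in\mathcal C^s(M)$ with $O((M/\varepsilon)^{d/s})$ vertices. The larger exponent in Corollary 1 is nevertheless the true one.

**Theorem 2.** *Let $d\ge2$ and $0<s\le2$, let $\varepsilon/M$ be sufficiently small, and put $N=(M/\varepsilon)^{1/s}$.*

*i) For some smooth $f\in\mathcal C^s(M)$, there is a $\frac12$-greedy run from the padded start with $\gtrsim N^{d+1}$ insertions.*

*ii) There are a polytope $\Omega\subset[-1,1]^d$, a set $V_0\subset\partial\Omega$ of $O(N^{d-1})$ points with $\operatorname{conv}V_0=\Omega$, and a smooth $f\in\mathcal C^s(M)$ such that every 1-greedy run inserts $\gtrsim N^{d+1}$ points at distance at least $1/10$ from $\partial\Omega$. For $d=2$, $V_0$ is the vertex set of $\Omega$.*

Part i) matches Corollary 1. Part ii) shows that the bound given by Theorem 1 is attained even with exact maximization, however ties are broken.

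In both constructions, a front of points with spacing about $1/N$ faces a large empty ball. Each new layer hides the older ones from that ball, while advancing the front by only about $1/N^2$. The proofs are in Appendix A.

**Remark.** If $f$ is $L$-Lipschitz on $B$, one extra point per iteration restores the exponent $d$ for the padded start. The idea is the circumcenter insertion of Chew (1989) and Ruppert (1995). Along with $x$, insert the point $y$ of the segment $[x,c]$ with $\|y-x\|=\min\{1,\|c-x\|\}$. Its distance from the previous vertices is at least
$$R-\|c-y\|\ge\min\{1,R\}\ge\min\{1,\varepsilon/L\}.$$
Hence there are $O((L/\varepsilon)^d)$ iterations for $\varepsilon\le L$.

## 6 Generic bivariate functions

The functions in Theorem 2 oscillate on a scale that depends on $\varepsilon$. For a fixed generic function in the plane, the loss is at most logarithmic.

Let $\Omega=[-1,1]^2$. Call $f\in C^4(\Omega)$ *generic* if zero is a regular value of $\det D^2f$ and of its restriction to each closed side of $\Omega$. Such a function may have convex, concave and saddle regions. Every $C^4$ function with a nowhere singular Hessian, such as $x_1x_2$, is generic.

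The generic functions form an open set in $C^4(\Omega)$. They are also dense. Indeed, among symmetric $2\times2$ matrices, those of rank one form a smooth hypersurface and the zero matrix has codimension three. By the parametric transversality theorem, $f+Q$ is therefore generic for almost every quadratic form $Q$.

**Theorem 3.** *Let $f$ be generic, with any fixed values at the corners of $B$, and let $0<\gamma\le1$. For $\varepsilon\le\frac12$, every $\gamma$-greedy run from the padded start inserts at most*
$$C(f,\gamma)\,\varepsilon^{-1}\log^2(1/\varepsilon)$$
*points.*

This is optimal up to the logarithmic factor. To see it, restrict any triangulation with error $\varepsilon$ to a square on which $\det D^2f\ne0$, and triangulate the clipped triangles. This at most doubles the error and multiplies the size by a constant. The result quoted in Section 2.2 then gives $\Omega(1/\varepsilon)$ triangles, and hence $\Omega(1/\varepsilon)$ vertices.

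The proof of Theorem 3 is in Appendix B. Its main step is geometric. Apart from few exceptions, a point of nearly maximal error is the midpoint of a segment, inside one triangle, along which $f$ bends substantially. If the circumdisc of this triangle is very large, then some triangle passing near the segment is both wide and long. The error on that triangle is at most the maximal error, which forces $\det D^2f$ to be small. This can happen only on a small part of $\Omega$.

## 7 Conclusions

Lipschitz-correction is not needed for greedy Delaunay insertion to converge. It suffices to move the initial corners outward. Correction matters for the worst-case number of vertices, whose exponent is otherwise $(d+1)/s$ instead of $d/s$. For generic bivariate functions, the uncorrected method is already optimal up to logarithms.

Three questions remain open. We do not know whether the logarithms in Theorem 3 are necessary, or whether that theorem extends to $d\ge3$. Also, our lower bound for exact maximization uses a domain with many vertices, and we have not proved it for the padded start.

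## Appendix

## A Supplementary materials for Section 5

Both constructions use the following scaling fact. Suppose that $|F|\lesssim1$, $\|\nabla F\|\lesssim h^{-1}$ and $\|D^2F\|\lesssim h^{-2}$ on $B$. Then $\varepsilon F\in\mathcal C^s(C\varepsilon h^{-s})$: take $\ell_x$ constant for $s\le1$, and the tangent function for $s>1$. It therefore suffices to produce $\gtrsim h^{-(d+1)}$ insertions for such a function, for small $h$.

### A.1 Proof of Theorem 2 i)

**The function.** The periodic function $\operatorname{dist}(x,\mathbb Z^d)^2$ is nonconstant on every unit segment. By compactness, its oscillation on each unit segment is at least some $\delta>0$. Let $\psi$ be a smooth periodic function within $\delta/4$ of it, and put $\phi=\cos(8\pi\psi/\delta)$.

Every unit segment contains three points, in order, at which $\phi$ alternates between $1$ and $-1$. So every affine function differs from $\phi$ by at least $1$ somewhere on the segment.

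Let $f(x)=2\varepsilon\phi(x/h)$, also at the corners. The error never exceeds $4\varepsilon$. Consequently, any segment of length $h$ in $\Omega$ on which $\hat f$ is affine contains an admissible point for a $\frac12$-greedy run.

**The layers.** For small $\rho>0$, put
$$\rho_k=\max\{2^{-k-3},\rho\},\qquad r_k=\tfrac14+\sum_{j<k}\rho_j^2,$$
and consider all $k\ge0$ with $r_k\le\frac12$. Let $U_k$ be a maximal $\rho_k$-separated set of unit vectors. For $u\in U_k$, let $I_{k,u}$ be a segment of length $\rho_k/10$ that starts at $r_ku$ and is orthogonal to $u$. Its points have norms in $[r_k,r_k+\rho_k^2/50]$.

We insert one point from each $I_{k,u}$, in order of increasing $k$. This gives $\gtrsim\rho^{-(d+1)}$ insertions. We claim that, whatever the earlier choices, at most $C_d$ simplices meet $I_{k,u}$ when its turn comes. Then $\hat f$ is affine on a subsegment of length $h=\rho/(10C_d)$, which proves part i).

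**Proof of the claim.** For bounded $k$ there are boundedly many vertices. So assume that $k\ge1$ and that $\rho_k$ is small. Let $x\in I_{k,u}$ lie in a simplex $T$ with circumcenter $c$ and circumradius $R$.

We have $\langle x,u\rangle=r_k$, whereas $\langle v,u\rangle<r_k$ for all previously inserted $v$. For earlier layers this follows from the norms. For $v\in I_{k,u'}$, where $u'$ makes an angle $\alpha\ge\rho_k$ with $u$, it follows from
$$r_k\cos\alpha+(\rho_k/10)\sin\alpha<r_k.$$
Hence $T$ has a corner of $B$ as a vertex, and $R\ge1$.

Write $c=te$ with $\|e\|=1$ and $t\ge0$, and put $\bar y=y/\|y\|$. Then
$$\|y-c\|^2=(t-\|y\|)^2+t\|y\|\,\|\bar y-e\|^2 .$$
Layer $k-1$ contains a point $w$ with $\|\bar w-e\|\lesssim\rho_k$ and $|\|w\|-r_k|\lesssim\rho_k^2$. Since $\|w-c\|\ge R\ge1$, we get $t\ge1$.

Let $y$ be either $x$ or an inserted vertex of $T$. From $\|y-c\|\le\|w-c\|$ we obtain
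$$(\|w\|-\|y\|)(2t-\|w\|-\|y\|)+t\|y\|\,\|\bar y-e\|^2\lesssim t\rho_k^2 .$$
Here $2t-\|w\|-\|y\|\in[t/2,2t]$ and $\frac14\le\|y\|\le\|w\|+O(\rho_k^2)$. Therefore
$$\|y\|\ge r_k-O(\rho_k^2),\qquad\|\bar y-e\|\lesssim\rho_k.$$
So every inserted vertex of $T$ belongs to one of the last $O(1)$ layers, and its direction is within $O(\rho_k)$ of $u$. There are $O(1)$ such points, and the claim follows. ∎

### A.2 Proof of Theorem 2 ii)

Write $x=(y,z)\in\mathbb R^2\times\mathbb R^{d-2}$, and let $(r,\theta)$ be the polar coordinates of $y$. For a large integer $n$, put $\varphi=\pi/n$ and $r_j=\cos^j\varphi$. Let $W_j$ consist of the $n$ points with radius $r_j$ and angles $(j+2i)\varphi$, $i\in\mathbb Z$, and let $P_j=\operatorname{conv}W_j$. Then $W_{j+1}$ is the set of edge midpoints of $P_j$.

Put $\nu=\lfloor n/4\rfloor$, $D=[-1,1]^{d-2}$ and $Z=D\cap\nu^{-1}\mathbb Z^{d-2}$. The spacing of $Z$ exceeds $\varphi$. We take $\Omega=P_0\times D$, $V_0=W_0\times Z$ and $f=\varepsilon F$, where
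$$F(y,z)=\chi(r)\psi(z)\,r\cos n\theta,\qquad\psi(z)=1-\frac1{10d}\sum_i\sin^2(\pi\nu z_i).$$
Here $\chi$ is smooth with values in $[0,1]$, vanishes near $0$, and equals $1$ for $r\ge\frac12$. The scaling fact applies with $h=1/n$. If $r_j\ge\frac12$, then $F=(-1)^jr_j$ on $W_j\times Z$.

**Claim.** *Let $r_{k+1}\ge\frac34$. Suppose that $V$ consists of $(W_0\cup\dots\cup W_k)\times Z$ and a proper subset of $W_{k+1}\times Z$. Then $\max_\Omega|F-\hat F|=r_k+r_{k+1}$, and the maximizers are exactly the missing points of $W_{k+1}\times Z$.*

By induction, every 1-greedy run then inserts all layers of radius at least $\frac34$. There are $\gtrsim n^2$ such layers with $\gtrsim n^{d-1}$ points each. A fixed fraction of these points are at distance at least $1/10$ from $\partial\Omega$. It remains to prove the claim.

**Two discs.** For $1\le j\le k$, the region between $P_{j-1}$ and $P_j$ consists of $n$ triangles, which we call *ears*. An ear has an apex $p\in W_{j-1}$ and base vertices $m,m'\in W_j$. The midpoint $p'$ of its base lies in $W_{j+1}$. Describe a disc by its function $q(y)=\|y-\text{center}\|^2-\text{radius}^2$.

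Let $q_0$ describe the disc with diameter $pm$. This disc is tangent to the ray from the origin through $m$. It meets the ray through $p$ in $[p',p]$, and it meets no other ray whose angle is a multiple of $\varphi$. So the only points of the sets $W_i$ in this disc are $p,m,p'$, and they lie on its boundary.

Let $q_1$ describe the disc with diameter $0p$. At angle $\alpha$ from $p$, it contains the radii up to $r_{j-1}\cos\alpha$. Note that $\cos2\varphi<\cos^2\varphi$. Hence, for $j=k$, the only points of $W_0\cup\dots\cup W_{k+1}$ in this disc are $p,m,m'$ on its boundary and $p'$ inside. Moreover, $q_1(p')=-r_k^2\sin^2\varphi>-\varphi^2$.

**The missing points.** Let $(p',z_0)$ be missing. The ball $q_1(y)+\|z-z_0\|^2\le0$ meets $V$ only in the three boundary points $(p,z_0),(m,z_0),(m',z_0)$. For $k=0$, use the same ball with $p$ at radius $r_{-1}$; then only the last two points belong to $V$. In either case $(m,z_0)(m',z_0)$ is a Delaunay edge. Its midpoint $(p',z_0)$ has error $r_k+r_{k+1}$.

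**Carriers.** We show that a point over an ear has its carrier over that ear. Take a full-dimensional Delaunay simplex of the part of $V$ lying over the ear. Write its circumscribed ball as $q(y)+\zeta(z)\le0$, normalized by $\min_Z\zeta=0$.

Then $q\ge0$ at $p,m,m'$, and $q\le0$ at the projection of every vertex of the simplex. These projections span the plane. After exchanging $m$ and $m'$ if necessary, we therefore have
$$q(p)=q(m)=0,\qquad q(p')\le0\le q(m').$$
So $q$ is a convex combination of $q_0$ and $q_1$. If $j<k$, then also $q(p')\ge0$, and $q=q_0$.

In both cases the closed ball contains no point of $V$ other than those over the ear. Proposition 2 i) now proves the assertion. For $j<k$ it shows more: the carrier lies over one of the half-ears $pmp'$ and $pm'p'$.

It follows that a point over the interior of $P_k$ has its carrier over $P_k$. Otherwise the relative interior of that carrier would contain a point over an ear, and the whole carrier would lie over that ear.

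**The error over $P_k$.** Put $\sigma=(-1)^{k+1}$. Over $P_k$ we have $-r_k\le\sigma\hat F\le r_{k+1}$. If $\alpha$ is the angle between $y$ and the nearest edge normal of $P_k$, then
$$-r_k\le\sigma F=\chi\psi r\cos n\alpha\le r\cos\alpha\le r_{k+1}.$$
The extreme values are attained only on $(W_k\cup W_{k+1})\times Z$. So the error is at most $r_k+r_{k+1}$, with equality only at missing points.

**The error over an ear.** Put $\sigma=(-1)^{j+1}$. Let $t\varphi$, with $0\le t\le1$, be the angle between $y$ and $p$. Let $w$ be the total weight of the vertices over $m$ and $m'$. As $n\to\infty$, uniformly,
$$\sigma F=\psi r\cos\pi t,\qquad\sigma\hat F=(1-2w)r+o(1).$$
The coordinate along $mm'$ gives $w\ge t-o(1)$, and $w=t+o(1)$ if $j<k$. Since $\cos\pi t$ and $1-2t$ have the same sign, we get $|F-\hat F|\le1+o(1)$ for $j<k$, and $\sigma(\hat F-F)\le1+o(1)$ for $j=k$. These bounds are below $\frac32\le r_k+r_{k+1}$.

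Finally, for $j=k$ we have
$$\sigma F\le r\cos t\varphi\le wr_{k+1}+(1-w)r_{k-1},\qquad\sigma\hat F\ge-wr_k+(1-w)r_{k+1}.$$
Hence
$$\sigma(F-\hat F)\le w(r_k+r_{k+1})+(1-w)(r_{k-1}-r_{k+1})\le r_k+r_{k+1}.$$
Equality requires $w=1$, $t=0$ and $\psi(z)=1$, which describes a missing point. ∎

## B Supplementary materials for Section 6

In this appendix, constants may depend on $f$ and $\gamma$. The function $\Delta(y)=|\det D^2f(y)|$ is Lipschitz. Genericity gives
$$\operatorname{area}\{y\in\Omega:\ \Delta(y)\le t,\ \operatorname{dist}(y,\partial\Omega)\le b\}\lesssim tb\qquad(t,b>0).\tag{3}$$
For $b$ bounded away from zero, this holds because zero is a regular value on $\Omega$. For small $b$, integrate over the lines parallel and close to each side, on which the zeros are uniformly simple.

Consider one insertion, of a point $x$ into $V$. We use the following notation.

- $E>\varepsilon$ is the current maximal error, $g=g_V(x)$, and $b=\operatorname{dist}(x,\partial\Omega)$.
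- $T$ is a triangle containing $x$, with circumcenter $c$ and circumradius $R$.
- $P$ is the cubic Taylor polynomial of $f$ at $x$.
- $r=\delta E^{1/4}$, where the constant $\delta$ is so small that $|f-P|\le\gamma E/16$ at the points of $\Omega$ within distance $r$ of $x$.

Proposition 2 gives
$$\varepsilon<E\lesssim g\le R^2\lesssim1.$$
It also shows that $g_V$ is Lipschitz on $\Omega$, uniformly in $V$. Indeed, $g_V$ is continuous, and its gradient on a triangle with circumcenter $c'$ is $2(c'-y)$.

The *deviation* of a function on a set is its uniform distance there from the affine functions. The power function of the circumdisc is
$$\pi(y)=R^2-\|y-c\|^2=g+2\langle y-x,c-x\rangle-\|y-x\|^2 .$$
If $x\pm a\in T$, then $\pi(x\pm a)\ge0$, and so
$$\|a\|^2+2|\langle a,c-x\rangle|\le g.\tag{4}$$

### B.1 Three propositions on a single insertion

**Proposition B.1.** *There is a constant $\kappa>0$ with the following property. For each insertion choose a vector $a$, possibly zero, with $x\pm a\in T\cap\Omega$. Let $S(x)$ consist of the points of $\Omega$ within distance $\kappa g$ of the segment $\{x+ta:|t|\le1/24\}$. Then $\operatorname{area}S(x)\gtrsim g(\|a\|+g)$, and the sets $S(x)$ of insertions in the same dyadic class of $g$ are disjoint.*

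*Proof.* The area bound holds because the segment lies in the square $\Omega$.

Let $G\le g<2G$ and $y=x+ta$ with $0\le t\le1/24$. Concavity of $\pi$ gives $g_V(y)\ge(1-t)g>3G/4$. After the insertion, we can represent $y$ by mixing the vertex $x$ with the old weights of $x+a$. By Proposition 2 i) and (4),
$$g_{V\cup\{x\}}(y)\le t\,\pi(x+a)+t\|a\|^2\le3tg<G/4 .$$
Negative $t$ is symmetric. By the Lipschitz bound, for small $\kappa$ we have $g_{V\cup\{x\}}<G/2<g_V$ on $S(x)$. Since $g_V$ never increases, this happens at most once at any point. ∎

**Proposition B.2.** *There is a constant $\eta>0$ such that, if $g\le\eta\min\{\sqrt E,b\}$, then $P$ has deviation $\gtrsim E$ on some segment $[x-a,x+a]\subset T\cap\Omega$. In particular, $\|a\|\gtrsim\sqrt E$.*

*Proof.* For each vertex $v_i$ of $T$, let $v_i'=x+t_i(v_i-x)$ be the last point of $[x,v_i]$ that lies in $\Omega$ and within distance $r$ of $x$. In the triangle $T'$ spanned by these points, $x$ has barycentric coordinates $\lambda_i'$ proportional to $\lambda_i/t_i$. Thus $\lambda_i'\le\lambda_i/t_i$.

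Suppose $t_i<1$. Then either $\|v_i-x\|\ge\|v_i'-x\|=r$, or $v_i$ is a corner of $B$, with $\|v_i-x\|\ge1$ and $\|v_i'-x\|\ge b$. Hence
$$\lambda_i'\le\frac{g}{\|v_i-x\|\,\|v_i'-x\|}\le\frac g{\min\{r^2,b\}},$$
which is at most $\gamma/12$ for small $\eta$.

The function $f-\hat f$ vanishes at $v_i'$ if $t_i=1$, and is at most $E$ in absolute value there otherwise. At $x$ its absolute value is at least $\gamma E$. Therefore
$$\Big|P(x)-\sum\lambda_i'P(v_i')\Big|\ge\gamma E/2 .$$
Also, $P$ has deviation at most $2E$ on $T'$.

Map $T'$ affinely to a standard triangle, subtract from $P$ its linear interpolant, and divide by $E$. We obtain a pair $(Q,\xi)$, where $Q$ is a cubic vanishing at the vertices, $|Q|\le4$ on the triangle, and $|Q(\xi)|\ge\gamma/2$. Such pairs form a compact set.

For each such pair, $Q$ is not affine on some segment in the triangle centered at $\xi$. Otherwise $Q$ would be affine, hence zero, on the smallest face containing $\xi$. If this segment is halved and translated to a nearby center in the triangle, it still fits, and nearby cubics have deviation bounded away from zero on it. Compactness gives a uniform lower bound on the deviation.

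The last assertion follows because $D^2P$ is bounded on $\Omega$. ∎

**Proposition B.3.** *Under the hypothesis of Proposition B.2, the vector $a$ satisfies*
$$\min\Big\{\frac{RE}{\|a\|g},\ \frac{r}{\|a\|},\ \frac b{\|a\|}\Big\}\lesssim\Delta(x)^{-1/2}.$$

*Proof.* We fix a large constant $J$ below, and then a small constant $\kappa_1$ depending on $J$. Let $H$ be $\kappa_1$ times the minimum in the statement. Since $\Delta$ is bounded, we may assume $H\ge1$.

Let $n$ be the unit normal to $a$ with $\langle n,c-x\rangle\ge0$, and put $a^\perp=(E/\|a\|)n$. Then $\|a^\perp\|\lesssim\sqrt E\lesssim\|a\|$. We write $(\alpha,\beta)$ for the point $x+\alpha a+\beta a^\perp$. The unit square in these coordinates has area $E$.

*An empty trapezoid.* Let
$$U=\{(\alpha,\beta):\ 0<\beta\le2H,\ |\alpha|\le1+2J^2\beta\}.$$
For small $\kappa_1$, the closure $\bar U$ lies within distance $\min\{r,b\}$ of $x$. So $P$ has deviation at most $2E$ on the intersection of $\bar U$ with any triangle of the triangulation.

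By (4),
$$R\le\sqrt g+g/\|a\|+\langle n,c-x\rangle .$$
The first two terms are $O(\|a\|g/E)=O(\kappa_1R)$, so $\langle n,c-x\rangle\ge R/2$. At the two upper corners of $U$, (4) now gives
$$\pi\ge g\Big(2H\cdot\frac{RE}{\|a\|g}-O(J^4H^2)\Big)\ge gH^2\Big(\frac2{\kappa_1}-O(J^4)\Big)>0 .$$
The lower corners $x\pm a$ lie in the closed circumdisc. By convexity, $U$ lies in the open circumdisc, so it contains no vertex.

Put $\beta_0=1/(2J)$ and $p=(0,\beta_0)$. Let $T^*$ be a triangle of the triangulation containing $p$.

*The triangle $T^*$ is wide.* Follow the segment from $p$ to a vertex of $T^*$ with least $\beta$. It must leave $U$. So it reaches either a point $(\pm1,\beta_1)$ with $0\le\beta_1\le\beta_0$, or the open segment $(x-a,x+a)$. In the second case the face $T\cap T^*$ contains that whole segment. In both cases $T^*$ contains a point $q=(\pm1,\beta_1)$ with $0\le\beta_1\le\beta_0$.

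*The triangle $T^*$ is long.* Follow the segment from $p$ to a vertex of $T^*$ with greatest $\beta$. Suppose its slope is at most $1/J$ in absolute value. Then it stays in $U$ until $|\alpha|=J$. So $T^*$ contains the points $(\pm t,\beta(t))$ for $0\le t\le J$, with one fixed sign, where $\beta(t)$ is affine and $0\le\beta(t)\le2$. Since $D^2P$ is bounded,
$$P(x\pm ta+\beta(t)a^\perp)-P(x\pm ta)=\beta(t)\langle\nabla P(x),a^\perp\rangle+O(JE).$$
Thus the cubic $u(t)=P(x\pm ta)$ has deviation $O(JE)$ on $[0,J]$.

On the other hand, equivalence of norms on cubics shows that this deviation is
$$\gtrsim J^2|u''(0)|+J^3|u'''(0)|\gtrsim J^2E,$$
where the last step uses Proposition B.2. The constants do not depend on $J$. We fix $J$ so large that these two bounds are incompatible.

The slope therefore exceeds $1/J$ in absolute value. The segment stays in $U$ until it has risen by $H$. So $T^*$ contains the point $q'=(\alpha_1,\beta_0+H)$ for some $|\alpha_1|\le JH$.

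*The Hessian determinant.* Put $e_1=q-p$ and $e_2=q'-p$. In our coordinates, the absolute value of their determinant is at least $H-JH\beta_0=H/2$. In Euclidean coordinates it is therefore at least $HE/2$. By Cramer's rule, $x=p+s_1e_1+s_2e_2$ with $|s_1|,|s_2|\le1$.

The cubic $(s_1,s_2)\mapsto P(p+s_1e_1+s_2e_2)$ has deviation at most $2E$ on the standard triangle. Hence its second derivatives are $O(E)$ on $[-1,1]^2$. Taking its Hessian determinant at the point corresponding to $x$ gives
$$\Delta(x)(HE/2)^2\lesssim E^2 .$$
This proves $H\lesssim\Delta(x)^{-1/2}$. ∎

### B.2 Proof of Theorem 3

We first count the insertions to which Proposition B.2 does not apply.

By Theorem 1, there are $O(\varepsilon^{-3/4})$ insertions with $g>\eta\sqrt E$.

If $g>\eta b$, use Proposition B.1 with $a=0$. The set $S(x)$ has area $\gtrsim g^2$ and lies within $O(g)$ of $\partial\Omega$. Each dyadic class of $g$ therefore contains $O(1/g)$ such insertions. Since $g\gtrsim\varepsilon$, their total is $O(1/\varepsilon)$.

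For every remaining insertion, take $a$ from Proposition B.2 and write $\Delta=\Delta(x)$. Then
$$\sqrt\varepsilon\lesssim\|a\|\le\sqrt g,\qquad g\lesssim\|a\|.$$
So $S(x)$ has area $\gtrsim\|a\|g$ and lies within $O(\|a\|)$ of $x$. By Proposition B.3, one of the following holds:
$$\text{(a) }\ \|a\|g\gtrsim\sqrt\Delta\,R\varepsilon,\qquad\text{(b) }\ \|a\|\gtrsim\sqrt\Delta\,\varepsilon^{1/4},\qquad\text{(c) }\ \|a\|\gtrsim\sqrt\Delta\,b .$$
The next three cases cover all possibilities.

*Case 1: $\Delta\le\|a\|$, or (b) holds, or (a) holds with $R\ge\sqrt\Delta$.* Each condition implies $\|a\|g\gtrsim\varepsilon\Delta$. For (b), use $\|a\|g\ge\|a\|^2\sqrt g$. We also have $\|a\|g\gtrsim\varepsilon\sqrt g$.

Put $t=\Delta+\sqrt g$. Then $S(x)$ has area $\gtrsim\varepsilon t$. It lies in $\{y\in\Omega:\Delta(y)\lesssim t\}$, which has area $O(t)$ by (3). By Proposition B.1, each pair of dyadic classes of $g$ and $t$ contains $O(1/\varepsilon)$ insertions. There are $O(\log^2(1/\varepsilon))$ such pairs.

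*Case 2: (a) holds with $R<\sqrt\Delta$.* Fix classes $R\in[R_0,2R_0)$ and $\Delta\in[\Delta_0,2\Delta_0)$. Let $W\subset\mathbb R^2$ be the $2R_0$-neighborhood of $\{y\in\Omega:\Delta(y)\le2\Delta_0\}$. By (3) and the Lipschitz property of $\Delta$,
$$\operatorname{area}W\lesssim\Delta_0+R_0\lesssim\sqrt{\Delta_0}.$$
The potential
$$\int_W\min\{\operatorname{dist}(y,V),4R_0\}\,dy$$
is nonnegative, never increases, and is $O(R_0\sqrt{\Delta_0})$. For each insertion in these classes, the set $Y$ of (2) lies in $W$. So the potential decreases by
$$\gtrsim g^{3/2}\ge\|a\|g\gtrsim R_0\sqrt{\Delta_0}\,\varepsilon .$$
Each pair of classes thus contains $O(1/\varepsilon)$ insertions. Since $\Delta>R^2\gtrsim\varepsilon$, there are $O(\log^2(1/\varepsilon))$ pairs.

*Case 3: (c) holds and $\Delta>\|a\|$.* Now $S(x)$ lies in
$$\{y\in\Omega:\ \Delta(y)\lesssim\Delta,\ \operatorname{dist}(y,\partial\Omega)\lesssim\|a\|/\sqrt\Delta\},$$
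which has area $O(\sqrt\Delta\,\|a\|)$ by (3). By Proposition B.1, each triple of dyadic classes of $g$, $\Delta$ and $\|a\|$ contains $O(\sqrt\Delta/g)$ insertions. The sums over $\Delta$ and $g$ are geometric, and $\|a\|$ has $O(\log(1/\varepsilon))$ classes. The total is $O(\varepsilon^{-1}\log(1/\varepsilon))$.

Adding the counts proves the theorem. ∎

## References

Agarwal, P. K. and Suri, S. (1998). Surface approximation and geometric partitions. *SIAM Journal on Computing*, 27.

Atariah, D., Rote, G., and Wintraecken, M. (2018). Optimal triangulation of saddle surfaces. *Beiträge zur Algebra und Geometrie*, 59.

Babenko, V., Babenko, Y., Ligun, A., and Shumeiko, A. (2006). On asymptotical behavior of the optimal linear spline interpolation error of $C^2$ functions. *East Journal on Approximations*, 12.

Burlacu, R., Geißler, B., and Schewe, L. (2020). Solving mixed-integer nonlinear programmes using adaptively refined mixed-integer linear programmes. *Optimization Methods and Software*, 35.

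Burlacu, R., Hager, L., and Hildebrand, R. (2026). Optimal triangulations for piecewise linear approximations of non-convex variable products. arXiv:2604.04026.

Chen, L. and Xu, J. (2004). Optimal Delaunay triangulations. *Journal of Computational Mathematics*, 22.

Chew, L. P. (1989). Guaranteed-quality triangular meshes. Technical report, Cornell University.

Dobrovoczki, P. and Kis, T. (2025). Optimization techniques for modeling with piecewise-linear functions. arXiv:2503.10405, version of February 2026.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10.

Fowler, R. J. and Little, J. J. (1979). Automatic extraction of irregular network digital terrain models. *Computer Graphics*, 13.

Garland, M. and Heckbert, P. S. (1995). Fast polygonal approximation of terrains and height fields. Technical report CMU-CS-95-181.

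Geißler, B., Morsi, A., and Schewe, L. (2013). A new algorithm for MINLP applied to gas transport energy cost minimization. In *Facets of Combinatorial Optimization*. Springer.

Kamenev, G. K. (1992). A class of adaptive algorithms for approximating convex bodies by polyhedra. *Computational Mathematics and Mathematical Physics*, 32.

Mirebeau, J.-M. and Cohen, A. (2012). Greedy bisection generates optimally adapted triangulations. *Mathematics of Computation*, 81.

Rajan, V. T. (1994). Optimality of the Delaunay triangulation in $\mathbb R^d$. *Discrete & Computational Geometry*, 12.

Ruppert, J. (1995). A Delaunay refinement algorithm for quality 2-dimensional mesh generation. *Journal of Algorithms*, 18.

Waldron, S. (1998). The error in linear interpolation at the vertices of a simplex. *SIAM Journal on Numerical Analysis*, 35.
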